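# Limits of a Prior on the Model Fit: Benign Overfitting of the R2-D2 Posterior Mean under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The R2-D2 prior for linear regression with $n$ observations and $p$ predictors is induced by a Beta$(a,b)$ prior on $R^2$. Its near-minimax contraction theory needs $a\to0$, whereas its recommended default makes $a$ grow polynomially. We study how large $a$ can be. For every design with normalized columns and every response, as $a\to\infty$ with $a\le p$, a posterior draw $(\beta,\sigma)$ has squared distance at least of order $\sigma^2\min(1,a/n)$ from a sparse truth. For independent standard Gaussian predictors, the posterior mean deteriorates similarly until $a$ is within logarithmic factors of $n$, and then it recovers. Suppose that the truth has at most $q$ nonzero coefficients and a bounded signal-to-noise ratio, that $C_0n\log^2p\le a\le p$ for a large constant $C_0$, and that $a=o(n^2)$ and $q\sqrt{a/n}=o(n)$. Then the posterior is inconsistent and its mean asymptotically interpolates the data. Yet the worst-case squared error of the mean has exact order $qa^{1/2}n^{-3/2}+n/p$, in probability. For $a=C_0n\log^2p$ and $p\ge n^2$ this is the minimax rate. Under the default hyperparameters and for fixed $q$, the worst-case squared error is at least $n^{-1/8-o(1)}$ at $p=n^{3/2}$, but only $n^{-7/8+o(1)}$ at $p=n^2$.

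## 1 Introduction

We work with the Gaussian linear model
$$Y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
where $X$ has columns $x_1,\dots,x_p$. The true parameters are $(\beta^0,\sigma_0)$, and $\beta^0$ has at most $q$ nonzero entries. Zhang, Naughton, Bondell and Reich (2022) give $R^2$ a Beta$(a,b)$ prior and divide the explained variance among the predictors by Dirichlet weights with parameter $a_\pi=a/p$. For $p\gtrsim n$ they obtain the squared contraction rate $q\log p/n$. Their condition on $a_\pi$, in the form used in the proof of their Theorem 7, forces $a=O(p^{-u})$ for some $u>0$. Their examples instead use the default
$$b=1/2,\qquad a=\frac{p^{3/4}}{n^{1/4}\log n},\tag{2}$$
for which the posterior mean performs well. The theory thus sends the prior on $R^2$ to zero, and the default sends it to one.

The usual route to contraction when $p>n$ is a prior that makes large models very unlikely. This is so for spike-and-slab priors (Castillo, Schmidt-Hieber and van der Vaart, 2015) and for continuous priors (Song and Liang, 2023). Song and Liang point out that the requirement is only sufficient, and that it serves to avoid analyzing the coefficient vectors that fit the noise. Other work gives sharp constants for normal means (Song, 2020), and rates for further $R^2$ priors that do not use sparsity (Aguilar et al., 2026). It is also known that a posterior can be worse than its mode (Castillo et al., 2015) or its mean (Castillo and Mismer, 2018). These results do not give the error of the mean of a posterior that fits the noise.

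Estimators that fit the noise have been studied outside the Bayesian framework. For isotropic Gaussian predictors, Muthukumar et al. (2020) show that every interpolator has squared error at least of order $\sigma_0^2n/p$. They attain the best order among interpolators by a two-step procedure, which runs a sparse estimator and then interpolates its residuals. The minimum $\ell_1$-norm interpolator has error of order $\sigma_0^2/\log(p/n)$ (Wang, Donhauser and Yang, 2022). Polynomial rates are available for other norms, up to the minimax rate with logarithmic losses for a one-sparse truth (Donhauser et al., 2022), and for gradient descent on a specially parametrized model (Zhou and Ge, 2023).

We show that the posterior and its mean allow very different ranges of $a$. For the posterior, the condition $a\to0$ cannot be relaxed beyond $a=O(q\log p)$ without losing either the rate or the error variance. For the mean, under a Gaussian design, the error is within logarithmic factors of a constant at $a=n/\log^7p$. At $a=C_0n\log^2p$ it has fallen to order $q\log p/n+n/p$, and we determine its exact order from there up to $a=o(n^2)$, under the conditions in the abstract. To our knowledge, this is the first proof for model (1) that the mean of an overfitting shrinkage posterior can attain the sparse minimax rate.

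Section 2 describes the mechanism. Section 3 states the results and applies them to the default (2). Section 4 discusses their limits. The Appendix contains the proofs.

## 2 Motivation

The marginal R2-D2 prior is
$$\beta_j\mid\sigma^2,\phi,\omega\sim \mathrm{DE}\big(\sigma(\phi_j\omega/2)^{1/2}\big),\quad \phi\sim\mathrm{Dir}(a_\pi,\dots,a_\pi),\quad \omega\sim\mathrm{BP}(a,b),\quad \sigma^2\sim\mathrm{IG}(a_1,b_1).\tag{3}$$
Here DE$(\delta)$ is the Laplace law with variance $2\delta^2$, BP is the beta prime law, IG is the inverse gamma law, and $R^2=\omega/(1+\omega)$. We take $a=pa_\pi\le p$ and keep $b,a_1,b_1>0$ fixed. The gamma representation of the Dirichlet law turns (3) into
$$\beta_j=\sigma\zeta_j/\sqrt\xi,\qquad \zeta_j=\sqrt{G_j}\,\chi_j,\qquad G_j\sim\mathrm{Ga}(a_\pi,1),\qquad \xi\sim\mathrm{Ga}(b,1),\tag{4}$$
where the $\chi_j$ are Laplace with variance one, and $\sigma,\xi,G_j,\chi_j$ are all independent.

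All coefficients share $\xi$. The contraction proof of Zhang et al. treats the product of the marginals, in which each coefficient has its own $\xi_j$. We call this the *product version*. Our subject is (3), which is the prior that induces the Beta law on $R^2$ and for which their sampler is designed.

The following heuristic explains the results. A prior draw spreads its variance over about $a$ coordinates. When $a\ll n$, roughly that many chance correlations with the noise are treated as signals, and the error grows with $a$.

When $a\gg n$, the many small coefficients can stand in for the noise. They have size $\sigma_0/\sqrt a$, and a coefficient of size $\sigma_0t$ costs about $(at^2)^{1/3}$ in log prior probability. A chance correlation has $t^2\asymp\log p/n$ and gains about $\log p$ in log likelihood. The cost exceeds the gain once $a\gtrsim n\log^2p$. Two posterior draws then fit the noise with almost orthogonal vectors, and averaging cancels most of the error. A real signal gains $nt^2$, so it survives when $nt^2\gtrsim\sqrt{a/n}$.

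## 3 Properties of the R2-D2 Posterior

Write $\Pi(\cdot\mid Y)$ for the posterior, $\hat\beta$ for the posterior mean of $\beta$, and $\|\cdot\|$ for the Euclidean or operator norm. The constants $c,C,C_0>0$ depend at most on $b$ and $a_1$.

### 3.1 A lower bound on contraction

**Theorem 1.** *Let $\|x_j\|^2\le2n$ for all $j$, let $\beta^0$ have at most $p/2$ nonzero entries, and let $a\le p$. Under the prior (3) or its product version, for every $Y\in\mathbb R^n$,*
$$\Pi\big(\|\beta-\beta^0\|^2\ge c\,\sigma^2\min(1,a/n)\ \big|\ Y\big)\ge1-Ce^{-ca}.$$

If the posterior of $\sigma$ stays away from zero, a squared rate $q\log p/n\to0$ therefore requires $a=O(q\log p)$. For $p\ge n$, the default (2) violates this whenever $q\log p=o(\sqrt n/\log n)$.

### 3.2 The posterior mean for $a<n$

The remaining results are for the prior (3) as $n\to\infty$, under the following conditions.

- **(A1)** The entries of $X$ are independent $N(0,1)$ and independent of $\varepsilon$. Also $p\ge n$, and $\sigma_0>0$ is fixed.
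- **(A2)** For some $q\ge1$ and a fixed $M>0$, the truth lies in $\Theta_q=\{\beta:\|\beta\|_0\le q,\ \|\beta\|\le M\sigma_0\}$.

Under (A1), $\|\hat\beta-\beta^0\|^2$ is also the excess prediction error at a new observation. The norm bound in (A2) says that the true $R^2$ is bounded away from one. "With high probability" means with probability tending to one, uniformly over the $\beta^0$ considered.

**Theorem 2.** *Assume (A1), $\beta^0=0$ and $\log^2p\le a\le n/\log^7p$. With high probability,*
$$\|\hat\beta-\beta^0\|^2\ge \frac{c\,\sigma_0^2\,a}{n\log^{5/2}p}.$$

In this range, averaging over the posterior improves on the lower bound of Theorem 1 by at most logarithmic factors.

### 3.3 The posterior mean for $a>n$

Our main result needs one more condition.

- **(A3)** $C_0n\log^2p\le a\le p$, $\ a=o(n^2)$, and $q\sqrt{a/n}=o(n)$.

Define
$$\epsilon_n^2=\frac qn\sqrt{\frac an}+\frac np .$$

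**Theorem 3.** *There is a constant $C_0$ such that the following hold under (A1)–(A3).*

*(i) The posterior is inconsistent and overfits. For every $\eta>0$,*
$$\Pi\Big(\big|\|\beta-\beta^0\|^2-\sigma_0^2\big|\le\eta,\ \ \sigma^2\le C\sigma_0^2n/a\ \Big|\ Y\Big)\to1\quad\text{in probability}.$$
*Moreover, $\|Y-X\hat\beta\|^2/n\le C\sigma_0^2n/a\to0$ with high probability.*

*(ii) For $\beta^0\in\Theta_q$, with high probability, $\|\hat\beta-\beta^0\|^2\le C\sigma_0^2\epsilon_n^2$.*

*(iii) There is a sequence $\beta^0\in\Theta_q$ for which, with high probability, $\|\hat\beta-\beta^0\|^2\ge c\,\sigma_0^2\epsilon_n^2$.*

The proof averages the likelihood over the inactive columns of $X$. Moment calculations of this kind are standard in detection problems (Ingster, Tsybakov and Verzelen, 2010; Reeves, Xu and Zadik, 2019). Here the second moment is bounded only by $\exp(Cn^2/p)$, which does not give a high-probability lower bound on the marginal likelihood when $p\ll n^2$. We obtain one by separating a single row of the design and applying the reverse hypercontractive inequality of Borell (1982). The treatment of large signals adapts the triangle inequality argument of Castillo et al. (2015) to the penalty $|t|^{2/3}$.

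Table 1 collects the results.

| Range of $a$ | Squared error of a posterior draw | Worst-case squared error of $\hat\beta$ |
|---|---|---|
| $\log^2p\le a\le n/\log^7p$ | $\gtrsim\sigma^2a/n$ | $\gtrsim\sigma_0^2a/(n\log^{5/2}p)$ |
| $a=C_0n\log^2p$ | $\to\sigma_0^2$ | $\asymp\sigma_0^2(q\log p/n+n/p)$ |
| $a\ge C_0n\log^2p$ | $\to\sigma_0^2$ | $\asymp\sigma_0^2(qa^{1/2}n^{-3/2}+n/p)$ |

*Table 1: Errors in probability under (A1) and (A2), with $q\le p/2$. The last two rows also assume (A3).*

### 3.4 Choice of hyperparameters

Take $a=C_0n\log^2p\le p$, with $\log^2p=o(n)$ and $q\log p=o(n)$. This choice uses neither $q$ nor $\sigma_0$. If $p\ge n^2$, then $\epsilon_n^2\asymp q\log(p/q)/n$, which is the minimax rate (Raskutti, Wainwright and Yu, 2011). If $p\ge n^{1+\eta}$ for a fixed $\eta>0$, the rate matches the best possible for an interpolator. Theorem 3(iii) shows that, for $p\ge n^2$ and within (A3), any larger order of $a$ loses the minimax rate.

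For the default, substituting (2) into Theorems 2 and 3 gives a transition at $p=n^{5/3}$.

**Corollary 1.** *Assume (A1) and (A2) with $q$ fixed and $p=\lfloor n^\gamma\rfloor$, and use the hyperparameters (2).*

*(i) If $1\le\gamma<5/3$, the worst-case squared error of $\hat\beta$ is, in probability, at least of order $n^{(3\gamma-5)/4}(\log n)^{-7/2}$.*

*(ii) If $5/3<\gamma\le3$, the posterior is inconsistent, and the worst-case squared error of $\hat\beta$ has, in probability, exact order*
$$n^{(3\gamma-13)/8}(\log n)^{-1/2}+n^{1-\gamma}.$$

The exponent in (i) tends to $0$ as $\gamma\uparrow5/3$, while the exponent in (ii) tends to $-2/3$ as $\gamma\downarrow5/3$. Adding irrelevant predictors can therefore improve the default estimator by a power of $n$, while making its posterior inconsistent.

## 4 Discussion

The condition on the prior for $R^2$ has a firm limit for posterior contraction, given by Theorem 1. The posterior mean is rate optimal again far beyond that limit. A small error of the posterior mean, a common criterion in simulations, is therefore compatible with a posterior that stays a fixed distance from $\beta^0$ and sends $\sigma^2$ to zero.

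Theorem 1 gives only a necessary condition. Theorems 2 and 3 rely on the isotropic Gaussian design. Theorem 3 also assumes a bounded signal-to-noise ratio, which is stronger than the signal condition of Zhang et al. We do not determine the error of $\hat\beta$ in the band $n/\log^7p<a<C_0n\log^2p$, where the descent takes place.

## Appendix: Technical Details

Write $L=\log p$ and $\alpha=a_\pi\le1$, and let $\pi$ and $E_\pi$ denote prior probability and expectation. Dividing $Y$ by $\sigma_0$ only changes $b_1$, so we take $\sigma_0=1$. The constants $c,C$ may change between occurrences and never depend on $C_0$. The symbols $O$ and $o$, and how large $n$ must be, may depend on all fixed quantities.

For $k\ge m$, the singular values of a $k\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). All matrix bounds below follow from this and a union bound.

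**Lemma 1.** *Let $\zeta=\sqrt G\chi$ be as in (4), with density $f$, and put $\psi(s)=3(s^2/2)^{1/3}$.*

1. *$Ee^{(1-\eta)\psi(\zeta)}\le\eta^{-2}$ for $0<\eta\le1$.*
2. *$E\zeta^2=\alpha$, $\ E[\zeta^2e^{\psi(\zeta)/2}]\le C\alpha$, and $E\zeta^4\le C\alpha$.*
3. *$f(s)\ge c\alpha(1+|s|)^{-1}e^{-\psi(s)}$.*
4. *$\log|\zeta|$ has a log-concave density.*
5. *If $1\le\log(1/s)\le1/\alpha$, then $c\alpha\log(1/s)\le P(|\zeta|>s)\le C\alpha\log(1/s)$.*

*Proof.* We have $\psi(s)=\inf_{g>0}(g+\sqrt2|s|/\sqrt g)$, with minimizer $g=\psi(s)/3$. Hence $\psi(\zeta)\le G+\sqrt2|\chi|$, where $\sqrt2|\chi|$ is standard exponential. Parts 1 and 2 follow, using $E[Ge^{G/2}]\le4\alpha$.

For part 3, use $\alpha\le1/\Gamma(\alpha)\le2\alpha$ and restrict the integral
$$f(s)=\frac1{\Gamma(\alpha)}\int_0^\infty(2g)^{-1/2}g^{\alpha-1}e^{-g-\sqrt2|s|/\sqrt g}\,dg$$
to $1\le g-\psi(s)/3\le2$. Part 4 holds because $\frac12\log G$ and $\log|\chi|$ are independent with log-concave densities.

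In part 5, the lower bound comes from $P(|\chi|>1)P(s^2<G<1)$. For the upper bound, use $P(G>x)\le C\alpha\{1+\log_+(1/x)\}$ at $x=s^2/\chi^2$ and average over $\chi$. ∎

### Proof of Theorem 1

Given the variables $\lambda_j=G_j/\xi$, the variable $\xi$ is independent of $(\beta,\sigma,Y)$. Its law is gamma with shape $a+b$ and rate $1+\sum_j\lambda_j$. Hence $\Pi(\xi>2(a+b)\mid Y)\le e^{-ca}$.

Given $Y,\sigma,\xi$ and the other coefficients, $|\zeta_j|$ has density proportional to
$$f(s)e^{-ks^2/2}\cosh(zs),\qquad k=\|x_j\|^2/\xi,$$
for some real $z$. Put $s_1=(1+k)^{-1/2}\le1$. The cosh factor increases in $s$, so the conditional odds of $|\zeta_j|>s_1$ are at least
$$e^{-2}\,\frac{P(s_1<|\zeta|\le2s_1)}{P(|\zeta|\le s_1)}\ge e^{-2}\,\frac{P(1<|\zeta|\le2)}{P(|\zeta|\le1)}\ge c\alpha .$$
The first inequality holds because the distribution function of $\log|\zeta|$ is log-concave. The second is Lemma 1(3).

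The event $|\zeta_j|>s_1$ says that $\beta_j^2>\sigma^2/(\xi+\|x_j\|^2)$. Given $(\sigma,\xi)$, the number of zero coordinates of $\beta^0$ at which it occurs stochastically dominates a Binomial$(\lceil p/2\rceil,c\alpha)$ variable. This number is at least $ca$ except with probability $e^{-ca}$. Thus $\|\beta-\beta^0\|^2\ge c\sigma^2a/(n+a)$ with the stated probability.

In the product version, the $\xi_j$ are independent given $\lambda$, with means at most $1+b$. Except with probability $e^{-cp}$, at least $p/4$ zero coordinates have $\xi_j\le4(1+b)$. Condition on all the $\xi_j$ and apply the same argument to these coordinates. ∎

### Averaging over the inactive columns

Let $S$ be a set of $q$ indices containing the support of $\beta^0$, and let $N$ be its complement. Define
$$h=\beta_S-\beta_S^0,\qquad r=\varepsilon-X_Sh,\qquad v=(\sigma^2+\|\beta_N\|^2)^{-1/2},\qquad u=v\beta_N .$$
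Since $1-\|u\|^2=v^2\sigma^2$, the likelihood $\ell=\sigma^{-n}e^{-\|Y-X\beta\|^2/(2\sigma^2)}$ factors as $\ell=\bar\ell\,\Lambda_u(vr)$, where
$$\bar\ell=v^ne^{-v^2\|r\|^2/2},\qquad \Lambda_u(z)=(1-\|u\|^2)^{-n/2}\exp\Big\{\frac{\|z\|^2}2-\frac{\|z-X_Nu\|^2}{2(1-\|u\|^2)}\Big\}.$$
Let $E_N$ denote expectation over $X_N$ with $(\varepsilon,X_S)$ and the parameters fixed. Let $P_0$ project onto the span of $\varepsilon$ and the columns of $X_S$. With high probability, the following event occurs:
$$\mathcal E=\{\|P_0X_B\|\le t_B\text{ for all }B\subset N\},\qquad t_B^2=C(q+|B|+1)L.$$

**Lemma 2.** *For fixed parameters and fixed $z,z'\in\mathbb R^n$, the following hold.*

1. *$E_N\Lambda_u(z)=1$.*
2. *With $\rho=u^Tu'$,*
$$E_N[\Lambda_u(z)\Lambda_{u'}(z')]\le(1-\rho^2)^{-n/2}e^{|\rho|(\|z\|^2+\|z'\|^2)/2}.$$
3. *$E_N[\mathbf 1_{\mathcal E}\,\ell]\le\bar\ell\exp\{-(v^2\|r\|\|\beta_B\|-t_B)_+^2/2\}$ for each $B\subset N$.*
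4. *$E_N[\mathbf 1\{\|Y-X\beta\|>\sigma(v\|r\|+2\sqrt n)\}\,\ell]\le\bar\ell e^{-n/2}$.*

*Proof.* Let $\varepsilon'$ be a new standard normal vector, and put $\tilde z=X_Nu+(1-\|u\|^2)^{1/2}\varepsilon'$. Then $\Lambda_u$ is the ratio of the density of $\tilde z$ given $X_N$ to its marginal density, which is standard normal. This gives part 1.

Two such vectors built from the same $X_N$ have correlation $\rho$ in each coordinate. The expectation in part 2 therefore equals
$$(1-\rho^2)^{-n/2}\exp\frac{2\rho z^Tz'-\rho^2(\|z\|^2+\|z'\|^2)}{2(1-\rho^2)},$$
which gives the bound.

Weighting the law of $X_N$ by $\Lambda_u(vr)$ is the same as conditioning on $\tilde z=vr$. Under this conditioning, $r^TX_B\beta_B/(\|r\|\|\beta_B\|)$ is normal with mean $v^2\|r\|\|\beta_B\|$ and variance at most one. On $\mathcal E$ it is at most $t_B$, which gives part 3. Under the same conditioning, $Y-X\beta\sim N(\sigma^2v^2r,\ \sigma^2(1-\sigma^2v^2)I_n)$, which gives part 4. ∎

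Suppose that the marginal likelihood $Z=E_\pi\ell$ is at least $Z_0=Z_0(\varepsilon,X_S)$ with high probability. Call a set $\mathcal B$ of parameters, possibly depending on $X_N$, *negligible* if
$$E_NE_\pi\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal B}(1+\|\beta-\beta^0\|^2)\ell\big]\le p^{-5}Z_0 .$$
By Markov's inequality, a negligible set satisfies, with high probability,
$$\int_{\mathcal B}(1+\|\beta-\beta^0\|^2)\,d\Pi(\cdot\mid Y)\le p^{-4}.\tag{5}$$
In both proofs below, $\beta$ is bounded outside finitely many negligible sets. In particular, $\hat\beta$ exists with high probability.

### Proof of Theorem 2

Take $S=\emptyset$ and $q=0$, so that $r=Y=\varepsilon$. With high probability, $|\|Y\|^2-n|\le\sqrt{nL}$, $\ \|X\|\le3\sqrt p$, and
$$\|X_J^TX_J-nI\|\le C\sqrt{n|J|L}\quad\text{for all index sets $J$ with }|J|\le n/L.\tag{6}$$

*Step 1: localization.* Since $\alpha L\to0$, Lemma 1(5) applies at $s=p^{-k}$ for each fixed $k$. The set
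$$\{\max_j|\zeta_j|\le p^{-3},\ \ 1\le\xi\le2,\ \ 1\le\sigma^2\le1+1/n\}$$
has prior probability at least $e^{-CaL}$, and $\ell\ge ce^{-\|Y\|^2/2}$ on it. We may thus take $Z_0=e^{-\|Y\|^2/2-CaL}$.

The logarithms of $\bar\ell$ and $v^{-2}\bar\ell$ have second derivative in $v$ at most $-\|Y\|^2$. Expanding them at $v=1$ gives
$$(1+\|\beta\|^2)\bar\ell\le(1+v^{-2})\bar\ell\le p^Ce^{-\|Y\|^2/2-n(v-1)^2/4}.$$
Choose a large constant $k$ and put $B=\{j:|\zeta_j|>p^{-k-3}\}$. Outside finitely many negligible sets,
$$n(v-1)^2\le CaL,\quad \xi\le CaL,\quad \max_j|\zeta_j|>p^{-k},\quad |B|\le CaL,\quad n\|\beta_B\|^2\le CaL^2.$$
The first bound follows from the preceding display. Each of the next three fails with prior probability at most $e^{-C'aL}$, where $C'$ can be made as large as needed. This uses the gamma tail, Lemma 1(5) and the binomial Chernoff bound. The last bound then follows from Lemma 2(3).

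Call the remaining set $\mathcal G$. On it, $\max_j|\beta_j|\le1/v\le2$, so $|\beta_j|\le2p^{-3}$ outside $B$. Also $\sigma^2=v^{-2}-\|\beta\|^2=1+O(L^{-3})$.

*Step 2: one coordinate.* Put
$$\Delta_j=\sum_{i\ne j}x_j^Tx_i\beta_i,\qquad z_j=\frac{x_j^TY-\Delta_j}{\sigma\|x_j\|},\qquad w_j=\frac{\|x_j\|}{\sqrt\xi}.$$
Given $\sigma,\xi$ and the other coefficients, the posterior mean of $\beta_j$ is $\mu_j=\sigma m_{w_j}(z_j)/\|x_j\|$. Here $m_w(z)$ is the mean of $t=w\zeta$ after its law is reweighted by $e^{zt-t^2/2}$.

The function $m_w$ is odd and increasing. It satisfies $|m_w(z)|\le|z|$, because $\zeta$ is a scale mixture of centered normals. For $z\ge0$, it is the reweighted mean of $|t|\tanh(z|t|)$. This increases in $w$, because Lemma 1(4) gives a monotone likelihood ratio in $|t|$.

Let $s_0^2=2\log(L/\alpha)\le2L$. The convex function $\mathcal K(z)=\log Ee^{zs_0\zeta-s_0^2\zeta^2/2}$ has derivative $m_{s_0}$, and $\mathcal K(0)\le0$. By Lemma 1(3),
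$$\mathcal K(s_0)\ge\frac{s_0^2-1}2+\log P(|\zeta-1|\le1/s_0)\ge\log(cL/s_0)\ge1 .$$
Thus $m_w(z)\ge1/s_0$ whenever $w,z\ge s_0$. On $\mathcal G$ we have $w_j\ge cL^3\ge s_0$.

*Step 3: chance correlations.* The variables $x_j^TY/\|Y\|$ are independent standard normals. Let $T$ index those exceeding $s_0+2/s_0$. Since $E|T|\asymp a/(Ls_0)\to\infty$, we have $|T|\asymp a/(Ls_0)$ with high probability.

Put $\delta_j=2|\Delta_j|/\sqrt n$. On $\mathcal G$, each $j\in T$ has $z_j\ge s_0+1/s_0-\delta_j$. Considering the cases $\delta_j\le1/s_0$ and $\delta_j>1/s_0$ gives
$$m_{w_j}(z_j)\ge1/s_0-2\delta_j .$$
Apply (6) to $T\cup B$, and use $\|X\|\le3\sqrt p$ for the coefficients outside $B$. This gives $\|\Delta_T\|\le CaL^2$. Since $a\le n/L^7$,
$$\sum_{j\in T}\delta_j\le CaL^2\sqrt{|T|/n}=o(|T|/s_0).$$
Hence $\sum_{j\in T}\mu_j\ge c|T|/(s_0\sqrt n)$ on $\mathcal G$.

Everywhere, $|\mu_j|\le C\sqrt p(1+\|\beta\|)$. By (5), the same lower bound therefore holds for $\sum_{j\in T}\hat\beta_j$, with a smaller $c$. The Cauchy–Schwarz inequality gives $\|\hat\beta\|^2\ge c|T|/(ns_0^2)\ge ca/(nL^{5/2})$. ∎

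### Proof of Theorem 3

We use the following case of the reverse hypercontractive inequality of Borell (1982), with exponents $-1$ and $1/2$ and correlation $1/2$. Let $g,g'$ be independent standard normal vectors, let $\Phi>0$, and put $V(g)=E_{g'}\Phi(g/2+\sqrt3g'/2)$. Then
$$(EV^{-1})^{-1}\ge(E\Phi^{1/2})^2 .$$
If $E\Phi=1$, Hölder's inequality gives $(E\Phi^{1/2})^2E\Phi^2\ge1$. In that case,
$$EV^{-1}\le E\Phi^2.\tag{7}$$

**Lemma 3.** *Let $u,u'$ be independent with a law $\mu$ on the open unit ball, and put $\rho=u^Tu'$. Fix $z\in\mathbb R^n$ with $t=\|z\|>0$. Suppose that, for some $\delta>0$ and $D\ge1$,*
$$E(1-\rho^2)^{-n/2}\le1+\delta,\qquad E\big[(1-\rho^2)^{-n/2}e^{4t^2|\rho|}\big]\le e^D .$$
*Then, with probability at least $1-4\delta-17e^{-D}$ over $X_N$,*
$$\int_{|s|\le3\sqrt D}E_\mu\Lambda_u\big((1+s/t)z\big)\,ds\ge e^{-2D}.$$

*Proof.* Rotate so that $z=(t,0,\dots,0)$. Let $g$ be the first row of $X_N$. Let $\Lambda'_u$ be the factor of $\Lambda_u$ coming from the other $n-1$ rows, which does not depend on $s$. Put $Z'=E_\mu\Lambda'_u$ and $d\mu'=\Lambda'_u\,d\mu/Z'$. Lemma 2, applied at the origin of $\mathbb R^{n-1}$, gives $EZ'=1$ and $EZ'^2\le1+\delta$. Hence $P(Z'<1/2)\le4\delta$.

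With $\varphi$ the standard normal density, a Gaussian integral gives
$$\int_{\mathbb R}E_\mu\Lambda_u\big((1+s/t)z\big)\varphi(s)\,ds=Z'V(g),\qquad V(g)=E_{\mu'}e^{tg^Tu-t^2\|u\|^2/2}.$$
Conditionally on the other rows, apply (7) to $\Phi(g)=E_{\mu'}e^{2tg^Tu-2t^2\|u\|^2}$. It yields $E_gV^{-1}\le E_{\mu'\otimes\mu'}e^{4t^2\rho}$. Therefore
$$E\Big[\frac{\mathbf 1\{Z'\ge1/2\}}{Z'V}\Big]\le8E\big[Z'^2E_{\mu'\otimes\mu'}e^{4t^2\rho}\big]\le8e^D .$$
So $Z'V\ge2e^{-2D}$ except with probability $4\delta+16e^{-D}$. The part of the integral over $|s|>3\sqrt D$ has expectation at most $e^{-9D/2}$. It exceeds $e^{-2D}$ with probability at most $e^{-D}$. The claim follows since $\varphi\le1$. ∎

From now on assume (A1)–(A3), and put
$$\kappa=\sqrt{a/n}\ge\sqrt{C_0}\,L,\qquad K=qL+n^2/p .$$
Then $n/p\to0$, $K=o(n)$ and $q=o(K)$. Write $\beta_N=\tau\theta$, where $\theta=\zeta_N/\sqrt a$ and $\tau=\sigma\sqrt{a/\xi}$. Let $B=\{j\in N:n\theta_j^2>L\}$, and let $\bar\theta$ be $\theta$ with its coordinates in $B$ set to zero. A prime denotes an independent copy.

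**Lemma 4.** *For $C_0\ge27$ and large $n$, the following hold under the prior.*

1. *$\pi(|B|\ge k)\le p^{-k}$ for all integers $k\ge1$.*
2. *$E\exp(\lambda\bar\theta^T\bar\theta')\le e^{C\lambda^2/p}$ for $|\lambda|\le C_0^{1/3}n$.*
3. *$\pi(\|\bar\theta\|>C)\le e^{-n}$ and $\pi(\|\theta\|<1/2)\le e^{-ca}$.*
4. *$\pi(|\|\theta\|^2-1|\le C\sqrt{q/a})\ge3/4$. With $d=(1-\|\theta\|)_+$, there is an absolute $c_1>0$ such that $Ee^{2c_1ad^2}\le e^{Cq}$.*
5. *The event $\mathcal D=\{\mathrm{dist}(\theta',\mathbb R\theta)<c\}$ has probability at most $3e^{-ca}$.*

*Proof.* By Lemma 1(1), $\pi(j\in B)\le4e^{-\psi(\kappa\sqrt L)/2}\le p^{-2}$. This gives part 1.

Since $n\bar\theta_j^2\le L$, we have $C_0^{1/3}n\bar\theta_j^2\le\psi(\zeta_j)/2$. Symmetry and Lemma 1(2) then give
$$Ee^{\lambda\bar\theta_j\bar\theta_j'}\le1+\tfrac12\lambda^2\big(E\bar\theta_j^2e^{|\lambda|\bar\theta_j^2/2}\big)^2\le1+C\lambda^2/p^2,\qquad Ee^{n\bar\theta_j^2}\le1+Cn/p .$$
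These bounds prove part 2 and the first claim of part 3.

Next, $E\|\theta\|^2=1-q/p$, where $q/p\le\sqrt{q/a}$, and $\sum_jE\theta_j^4\le C/a$. The lower tail bound for sums of independent nonnegative variables gives
$$\pi(\|\theta\|^2\le1-q/p-x)\le e^{-cax^2},\qquad x>0.$$
Together with Chebyshev's inequality, this proves the rest of parts 3 and 4.

For part 5, let $I=\{j\in N:1\le|\zeta'_j|\le2\}$. By Lemma 1(3), $|I|\ge ca$ except with probability $e^{-ca}$. Put $w=\theta_I/\|\theta_I\|$. Hoeffding's inequality for the signs of $\theta'$ gives $(w^T\theta'_I)^2\le|I|/(2a)$ except with probability $2e^{-|I|/16}$. On that event, the squared distance is at least $\|\theta'_I\|^2-(w^T\theta'_I)^2\ge|I|/(2a)$. ∎

Part 2 is used below only with $|\lambda|\le Cn$, where $C$ does not depend on $C_0$. We take $C_0$ large enough to cover these uses. We also use that, for $u,u'$ in the open unit ball and $\rho=u^Tu'$,
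$$1-\rho^2\ge\max\{1-\|u\|^2,\ \mathrm{dist}(u',\mathbb Ru)^2\}.\tag{8}$$

Let $P_S$ project onto the columns of $X_S$. With high probability, $\|P_S\varepsilon\|^2\le qL$ and all singular values of $[\varepsilon,X_S]$ are $(1+o(1))\sqrt n$. We condition on such a value of $(\varepsilon,X_S)$. Then $\|r\|^2=(1+o(1))n(1+\|h\|^2)$ uniformly in $h$.

**Step 1: a bound on the averaged likelihood.** Put $A=2\sqrt{b_1a}$ and $J(\beta_S)=\sum_{j\in S}\psi(\sqrt a\beta_j)$. Define
$$U(v,\beta_S)=Av+v^{2/3}J(\beta_S),\qquad F(v,\beta_S)=n\log v-v^2\|r\|^2/2-U(v,\beta_S).$$
Let $\mathcal C=\{1/2\le v\le2,\ \|h\|\le1\}$, and let $\bar U$ be the maximum of $U$ on $\mathcal C$. By (A2) and Hölder's inequality, $\bar U=O(\sqrt a+a^{1/3}q^{2/3})$. By (A3),
$$\bar U=o(n),\qquad \bar U^2=O(aq).\tag{9}$$

Let $F^*=F(v^*,\beta^*)$ be the maximum of $F$ on $\mathcal C$. Uniformly on $\mathcal C$,
$$F/n=\log v-v^2(1+\|h\|^2)/2+o(1).$$
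Hence $F^*=-n/2+o(n)$, $v^*\to1$ and $\|\beta^*-\beta_S^0\|\to0$. In particular, $\partial_vF(v^*,\beta^*)=0$. Also $|\partial_v^2F|\le Cn$ on $\mathcal C$.

Put $H=\xi+b_1/\sigma^2+\sum_{j\in S}\psi(\zeta_j)$. We have $\xi+b_1/\sigma^2\ge A/\tau$, $\ \zeta_j=\sqrt a\beta_j/\tau$, and $1/\tau\ge v\|\theta\|\ge(1-d)v$. Thus $H\ge(1-d)U$. On $\mathcal C$, (9) gives
$$(1-1/n)H+c_1ad^2\ge U-\bar U/n-d\bar U+c_1ad^2\ge U-O(q).$$
Since $\bar\ell=e^{F+U}$, it follows that on $\mathcal C$
$$\bar\ell\le e^{F+K}W_1W_2,\qquad W_1=e^{(1-1/n)H},\quad W_2=e^{c_1ad^2}.\tag{10}$$
Under the prior, $W_1$ is independent of $\theta$. Lemma 1(1) gives $E_\pi W_1\le n^{b+a_1+2q}\le e^{CK}$, and Lemma 4(4) gives $E_\pi W_2^2\le e^{K}$.

**Step 2: the marginal likelihood.** We show that, with high probability,
$$Z\ge Z_0=e^{F^*-CK}.\tag{11}$$
Put $m^2=\|\theta\|^2+\xi/a$, so that $1/\tau=mv$ and $u=\theta/m$. Given $\theta$, the prior density of $(\xi,v,\beta_S)$ is a fixed constant times
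$$\xi^{b-1}\Big(\frac{am^2}\xi\Big)^{a_1}v^{2a_1-1}\exp\Big\{-Amv-\frac{(\xi-Amv/2)^2}\xi\Big\}\prod_{j\in S}\sqrt a\,mv\,f(\sqrt a\,mv\beta_j).\tag{12}$$
We restrict the integral defining $Z$ as follows.

- The vector $\theta$ lies in $\mathcal T=\{B=\emptyset,\ |\|\theta\|^2-1|\le C\sqrt{q/a}\}$. By Lemma 4, $\pi(\mathcal T)\ge1/2$.
- The variable $\xi$ lies in $[Av^*/2,\ Av^*/2+1]$.
- The vector $\beta_S$ lies in the cube of side $p^{-2}$ centered at $\beta^*$.
- We have $|v-v^*|\le C_1\sqrt{K/n}$, with $C_1$ fixed below.

On this region $m=1+O(\sqrt{q/a})$, so (9) gives $U(mv,\beta_S)=U(v,\beta_S)+O(q)$. Also
$$(\xi-Amv/2)^2/\xi=O(q+K\sqrt a/n)=o(K).$$
By Lemma 1(3) and $\alpha\ge1/p$, the density (12) is at least $e^{-U(v,\beta_S)-CK}$.

Moving $\beta_S$ within the cube changes $F$ by $O(q)$, because $\psi$ is subadditive. Taylor's formula in $v$ then gives $F(v,\beta_S)\ge F^*-CK$. Consequently,
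$$Z\ge e^{F^*-CK}\iint\Big\{\int E_\pi[\Lambda_{\theta/m}(vr)\mid\mathcal T]\,dv\Big\}\,d\xi\,d\beta_S,\tag{13}$$
where the inner expectation is over $\theta$ alone.

Fix $(\xi,\beta_S)$. We apply Lemma 3 with $z=v^*r$, so that $t^2=(1+o(1))n$, and with $\mu$ the law of $\theta/m$ given $\mathcal T$. By (8), $1-\rho^2\ge\xi/(am^2)\ge1/n$. The event $\mathcal D$ therefore contributes at most $12n^{n/2}e^{5n-ca}$ to either expectation in Lemma 3. This is $o(1)$, since $a\ge n\log^2n$.

Outside $\mathcal D$, (8) gives $1-\rho^2\ge c$, so $(1-\rho^2)^{-n/2}\le e^{C_2n\rho^2}$ for an absolute $C_2$. We have $|\rho|\le\min(1,2|\bar\theta^T\bar\theta'|)$. By Lemma 4(2), the second condition of Lemma 3 thus holds with $D=CK$.

For the first condition, Lemma 4(2) and the Chernoff bound give, for $C_0$ large,
$$P(|\rho|>x)\le8e^{-cpx^2}+8e^{-(C_2+1)nx}.$$
It follows that
$$Ee^{C_2n\rho^2}-1=\int_0^12C_2nx\,e^{C_2nx^2}P(|\rho|>x)\,dx\le C(n/p+1/n)=o(1).$$

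Choose $C_1$ so that the range of $v$ contains $v^*\pm3\sqrt D/\|r\|$. By Lemma 3, the term in braces in (13) is at least $e^{-2D}/\|r\|$ with probability $1-o(1)$, uniformly in $(\xi,\beta_S)$. By Fubini's theorem and Markov's inequality, with high probability this holds on at least half of the $(\xi,\beta_S)$ region. That region has volume $p^{-2q}$, which proves (11).

**Step 3: localization.** Fix $0<\eta\le1/2$. We show that the following hold outside finitely many negligible sets.

- (a) $|v-1|\le\eta$ and $\|h\|\le\eta$.
- (b) $\xi\le n$, $\ \sigma^2\ge1/n$, $\ \|\theta\|\ge1/2$ and $\|\bar\theta\|\le C$.
- (c) $F(v,\beta_S)\ge F^*-CK$.
- (d) $|B|\le CK/L$.
- (e) $n\|\beta_B\|^2\le CK$.
- (f) $\|Y-X\beta\|^2\le Cn\sigma^2$.

For (a), put $x=1+\|h\|^2$ and $\tilde v=v\sqrt x$. Then
$$(1+\|\beta-\beta^0\|^2)\bar\ell\le x^{1-n/2}(1+\tilde v^{-2})\,\tilde v^ne^{-(1-o(1))n\tilde v^2/2}.$$
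Outside any fixed neighborhood of $(x,\tilde v)=(1,1)$, this is at most $e^{-n/2-c'n}$ for some $c'>0$. Since $Z_0=e^{-n/2+o(n)}$, (a) follows.

We may now work on $\mathcal C$, where $1+\|\beta-\beta^0\|^2\le6$ and $\bar\ell\le e^{-n/2+o(n)}$. Condition (b) fails with prior probability exponentially small in $n$, by the gamma tails and Lemma 4(3). Condition (c) follows from (10). For (d), combine (10), the Cauchy–Schwarz inequality and Lemma 4(1) to get
$$E_\pi[\bar\ell\,\mathbf 1_{\mathcal C}\mathbf 1\{|B|\ge k\}]\le e^{F^*+CK}p^{-k/2}.$$
Finally, (10) gives $E_\pi[\bar\ell\,\mathbf 1_{\mathcal C}]\le e^{F^*+CK}$. Under (d) we have $t_B^2\le CK$, and on $\mathcal C$ we have $v^2\|r\|\ge c\sqrt n$. Lemma 2(3) thus gives (e), and Lemma 2(4) gives (f).

Let $\mathcal G$ be the set where (a)–(f) hold, and let $\tilde\beta$ be the posterior mean conditional on $\mathcal G$. By (5), with high probability,
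$$\Pi(\mathcal G\mid Y)\ge1-Cp^{-4},\qquad\|\hat\beta-\tilde\beta\|\le Cp^{-4}.\tag{14}$$

Under (a)–(e), $\tau\le1/(v\|\theta\|)\le4$, so $\sigma^2=\xi\tau^2/a\le16n/a\to0$. Moreover, $\tau^2\|\bar\theta\|^2=v^{-2}-\sigma^2-\|\beta_B\|^2\ge1/8$, so $\tau\ge c$.

Since $\|\beta-\beta^0\|^2=\|h\|^2+v^{-2}-\sigma^2$ and $\eta$ is arbitrary, the posterior statement in part (i) follows. The bound on $\|Y-X\hat\beta\|$ follows from (f), convexity, (14) and the high-probability bound $\|X\|\le3\sqrt p$. This proves part (i). From now on take $\eta=1/2$.

**Step 4: the inactive coefficients.** Take two parameter values satisfying (a)–(e), none of which involves $X_N$. We have
$$\Big|\sum_{j\in B}\beta_j\tau'\bar\theta_j'\Big|\le4\|\beta_B\|\sqrt{|B|L/n}\le CK/n,\qquad\|\beta_B\|\|\beta'_{B'}\|\le CK/n .$$
Using also the first bound with the two values exchanged, we obtain
$$n|\beta_N^T\beta_N'|\le16n|\bar\theta^T\bar\theta'|+CK .$$
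Here $\rho=vv'\beta_N^T\beta_N'$. By (8), $1-\rho^2\ge v^2\sigma^2\ge1/(4n)$. Outside $\mathcal D$ we have $1-\rho^2\ge c$, because $v'\tau'\ge c$. Lemma 2(2) therefore gives
$$e^{n|\beta_N^T\beta_N'|}E_N[\ell\ell']\le\bar\ell\bar\ell'e^{CK}Q,\qquad Q=e^{Cn|\bar\theta^T\bar\theta'|}+(Cn)^n\mathbf 1_{\mathcal D}.$$

The variable $Q$ depends only on $(\theta,\theta')$. Parts 2 and 5 of Lemma 4 give $EQ^2\le e^{CK}$. Apply (10), integrate $W_1$ and $W_1'$ using their independence from $(\theta,\theta')$, and bound $E[W_2W_2'Q]$ by the Cauchy–Schwarz inequality. The result is
$$E_NE_{\pi\otimes\pi}\big[\mathbf 1_{\mathcal G\times\mathcal G}\,\ell\ell'e^{n|\beta_N^T\beta_N'|}\big]\le e^{2F^*+CK}.$$
By Markov's inequality, (11) and (14), with high probability two independent draws from $\Pi(\cdot\mid Y,\mathcal G)$ satisfy $Ee^{n|\beta_N^T\beta_N'|}\le e^{CK}$. Jensen's inequality gives
$$n\|\tilde\beta_N\|^2=nE[\beta_N^T\beta_N']\le CK.\tag{15}$$

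**Step 5: the active coefficients.** On $\mathcal G$, condition (c) gives $F(v,\beta_S)\ge F(v,\beta_S^0)-CK$. Subadditivity of $\psi$ and Hölder's inequality give
$$J(\beta^0_S)-J(\beta_S)\le J(h)\le3(q\kappa)^{2/3}(n\|h\|^2)^{1/3}.$$
Also $\|r\|^2-\|\varepsilon\|^2\ge\frac12\|X_Sh\|^2-2\|P_S\varepsilon\|^2$. Combining these bounds,
$$n\|h\|^2\le CK+C(q\kappa)^{2/3}(n\|h\|^2)^{1/3}.$$
Hence $n\|h\|^2\le C(K+q\kappa)\le Cn\epsilon_n^2$ on $\mathcal G$. Together with (14) and (15), this proves part (ii).

**Step 6: the lower bound.** By part (i), for every $\beta^0\in\Theta_q$, with high probability,
$$3\sqrt p\,\|\hat\beta-\beta^0\|\ge\|\varepsilon\|-\|Y-X\hat\beta\|=(1-o(1))\sqrt n .$$
Thus $\|\hat\beta-\beta^0\|^2\ge cn/p$.

Now let $\beta_j^0=\sqrt{\delta\kappa/n}$ for all $j\in S$, where $\delta\in(0,1)$ is a small constant. Since $\|\beta^0\|\to0$, for large $n$ we have $\beta^0\in\Theta_q$, and $(v,0)\in\mathcal C$ for $1/2\le v\le2$. Take $C_0\ge4/\delta^2$, so that $qL\le\delta q\kappa/2$. If $n^2/p\ge\delta q\kappa/2$, the bound $cn/p$ already proves part (iii).

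Otherwise $K\le\delta q\kappa$. On $\mathcal G$, the inequality $F(v,\beta_S)\ge F(v,0)-CK$ gives
$$n\|\beta_S\|^2+J(\beta_S)\le C(\|P_SY\|^2+K)\le C\delta q\kappa .$$
By Hölder's inequality,
$$\|\beta_S\|_1\le\Big(\sum_{j\in S}|\beta_j|^{2/3}\Big)^{3/4}\Big(\sum_{j\in S}\beta_j^2\Big)^{1/4}\le C\delta q\sqrt{\kappa/n}=C\sqrt\delta\,\|\beta^0\|_1 .$$
The constant $C$ depends on neither $\delta$ nor $C_0$. We can therefore fix $\delta$ first, so that $C\sqrt\delta\le1/4$, and then fix $C_0$. By convexity and (14), $\|\hat\beta_S\|_1\le\|\beta^0\|_1/2$ with high probability. Hence
$$\|\hat\beta-\beta^0\|^2\ge\frac{\|\beta^0\|_1^2}{4q}=\frac{\delta q\kappa}{4n}\ge c\,\epsilon_n^2 ,$$
which proves part (iii). ∎
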